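# The hardest noisy functions for black-box optimization are staircases

Claude

*Autonomous unpublished manuscript*

We ask how often a *single* function can be as difficult to optimize as its near-optimality dimension $d$ suggests. With noisy evaluations, accuracy $\varepsilon$ costs about $\varepsilon^{-(2+d)}$ samples in the worst case. We show that when $d>0$, no function imposes this cost at every accuracy, and we determine which sample complexity curves can be imposed. Our algorithm, TOO or *thinned optimistic optimization*, does not know the smoothness. For every locally smooth function, there is a *staircase* such that TOO does at least as well on the function as any algorithm does on the staircase, at all accuracies simultaneously and up to subpolynomial factors. This gives the sharp exponents on average over accuracies and at the best accuracies. For Lipschitz functions of two variables, the minimax exponent is $4$, the average exponent is $2.28$, and the best one is $2$.

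## 1 Problem definition

Let $f:\mathcal X\to[0,1]$ attain its maximum $f^\star$ at $x^\star$. Evaluating $x$ returns an independent reward in $[0,1]$, whose law depends only on $x$ and has mean $f(x)$. Given a budget $n$, a possibly randomized algorithm makes at most $n$ evaluations and recommends a point $x(n)$. Its simple regret is $R_n\triangleq f^\star-f(x(n))$.

Grill, Valko, and Munos [7] measure the difficulty of $f$ by a near-optimality dimension $d$, defined from a hierarchical partitioning. Their algorithm POO has regret $\widetilde{\mathcal O}(n^{-1/(2+d)})$ without knowing the smoothness, and its successors GPO [13] and StroquOOL [3] have the same exponent. To illustrate the case $d>0$, they build a function that repeats the same obstacle at every scale. This raises a question: *is there a function that stays that difficult at every scale?*

To make the question precise, define the sample complexity of an algorithm on $f$, and its exponent, as

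$$\tau(\varepsilon)\triangleq\min\{n\ge1:\ \mathbb E[R_{n'}]\le\varepsilon\ \text{ for all } n'\ge n\},\qquad e(\varepsilon)\triangleq\frac{\ln\tau(\varepsilon)}{\ln(1/\varepsilon)}.$$

A lucky recommendation at an isolated budget does not lower $\tau$. We summarize the curve $e(\cdot)$ by three numbers,

$$e_{\max}\triangleq\limsup_{\varepsilon\to0}e(\varepsilon),\qquad e_{\rm avg}\triangleq\limsup_{Y\to\infty}\frac1Y\int_0^Ye\big(\exp(-\exp y)\big)\,dy,\qquad e_{\min}\triangleq\liminf_{\varepsilon\to0}e(\varepsilon).$$

The average is uniform in $\ln\ln(1/\varepsilon)$, so all ranges $[\varepsilon^2,\varepsilon]$ have the same weight. If the regret follows a power law, the three numbers coincide.

The guarantees above bound all three by $2+d$. We find the optimal bound on each, and one algorithm attains the three bounds together. For Lipschitz functions on $[0,1]^p$, they are as follows.

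| | $p=1$ | $p=2$ | $p=4$ | $p=10$ |
|---|---|---|---|---|
| $e_{\max}$ (known) | 3 | 4 | 6 | 12 |
| $e_{\rm avg}$ (rounded) | 2.08 | 2.28 | 2.90 | 5.26 |
| $e_{\min}$ | 2 | 2 | 2.25 | 3.6 |

The reason is that many near-optimal cells are an obstacle only if almost all of them lead nowhere. Otherwise, a random subset of them suffices. A difficult scale therefore destroys most of the near-optimal cells, and since each cell has boundedly many children, they need many levels to grow back. Our main result, Theorems 1 and 2, describes this tradeoff for the whole curve $\tau$.

## 2 Background and assumptions

### 2.1 Local smoothness

We use the setting of [7]. The algorithm receives a tree of nonempty cells with root $\mathcal X$, in which each cell is partitioned into at most $K\ge2$ children. Each cell $v$ has a representative point $x_v\in v$. The *standard partitioning* of $[0,1]^p$ consists of the dyadic cubes and has $K=2^p$.

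**Assumption 1** ([7]). There are $\nu>0$ and $\rho\in(0,1)$ such that, for every $h\ge0$, we have $f\ge f^\star-\nu\rho^h$ on the cell of depth $h$ containing $x^\star$.

Let $\mathcal N_h(\varepsilon)$ count the cells of depth $h$ on which $\sup f\ge f^\star-\varepsilon$. The *near-optimality dimension* $d$ is the infimum of the $d'\ge0$ with $\mathcal N_h(2\nu\rho^h)=\mathcal O(\rho^{-d'h})$. The constant $2\nu$ can be replaced by any other, because $\mathcal N_h(\varepsilon)\le K^j\mathcal N_{h-j}(\varepsilon)$. We always have

$$d\le D\triangleq\frac{\ln K}{\ln(1/\rho)}.$$

For the standard partitioning, an $\alpha$-Hölder function with $\alpha\le1$ satisfies Assumption 1 with $\rho=2^{-\alpha}$ and $D=p/\alpha$.

### 2.2 Notions of difficulty in prior work

Minimax lower bounds, such as that of [4], choose a new function for each budget. So do the local minimax bounds of Wang, Balakrishnan, and Singh [14], which perturb a reference function at a scale depending on $n$.

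The closest work is that of Kleinberg [9] and Kleinberg, Slivkins, and Upfal [10]. They nest bumps to obtain one function with nearly minimax cumulative regret at *infinitely many* horizons. Our lower bound uses their nesting, but our subject is what happens between those horizons. Asymptotic rates on a fixed objective have also been studied for gradient methods [8].

Instance-dependent bounds are known for certified optimization [2, 15] and for cumulative regret [12]. Those problems charge for ruling out a better point, whereas simple regret only charges for finding a good one.

### 2.3 Staircases

**Definition 1.** A *staircase* is a nondecreasing sequence of integers $\ell=(\ell_j)_{j\ge0}$ with $0\le\ell_j\le j$. Its dimension and its cost curve are

$$d(\ell)\triangleq D\limsup_{j\to\infty}\Big(1-\frac{\ell_j}j\Big),\qquad c_\ell(x)\triangleq\max_{1\le j\le x}\big[2j+D(\ell_j-\ell_{j-1})\big]\quad(x\ge1).$$

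Think of a function whose set of $\rho^j$-optimal points is a single hidden cell of depth $\ell_j$. The constraint $\ell_j\le j$ is Assumption 1. To climb step $j$, one has to find one cell among $K^{\ell_j-\ell_{j-1}}$, at about $\rho^{-2j}$ evaluations each. Thus $\rho^{-c_\ell(x)}$ is the price of the most expensive step up to accuracy $\rho^x$.

We write the sample complexity of an algorithm in the same units,

$$\Gamma(x)\triangleq\frac{\ln\tau(\rho^x)}{\ln(1/\rho)}.$$

## 3 The TOO algorithm

### 3.1 Description of TOO

The subroutine is an optimistic search in the style of [4, 11], run on a tree that stops branching at depth $b$.

> **Search**$(a,b,\delta_1,\dots,\delta_a)$
>
> 1. Every cell of depth less than $b$ keeps all its children. Every other cell draws an independent uniform index in $\{1,\dots,K\}$ and keeps only the child with that index, if there is one.
> 2. Start with a frontier containing only the root, with $U=+\infty$.
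> 3. Remove from the frontier a cell $v$ with the largest $U$. If $v$ has depth $a$, return $x_v$.
> 4. Otherwise, for each kept child $u$ of $v$, of depth $h$, evaluate $x_u$ exactly $t_h\triangleq\lceil\ln(8(2K)^h)/(2\delta_h^2)\rceil$ times. Add $u$ to the frontier with $U(u)=\widehat f(u)+2\delta_h$, where $\widehat f(u)$ is the empirical mean. Go to 3.
>
> If the frontier or the budget runs out, return the representative of the root.

As in POO, we run many instances in parallel. As in GPO and StroquOOL, we compare their outputs on fresh samples.

> **TOO**$(n)$
>
> 1. Set $H=\lceil\ln n\cdot\ln\ln n\rceil$ and $M=H^5(H+1)^3$.
> 2. For all $a,q\in\{1,\dots,H\}$ and $b,r,s\in\{0,\dots,H\}$, make $H^3$ independent runs of Search with $\delta_h=2^{s-\lfloor hr/q\rfloor}$. Give each run a budget of $\lfloor n/(2M)\rfloor$.
> 3. Evaluate each of the $M$ returned points $\lfloor n/(2M)\rfloor$ more times. Output one with the largest empirical mean.

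If $n<16$ or $n<2M$, the output is arbitrary. Subsampling when good candidates are plentiful is a familiar idea from infinitely many-armed bandits [5], and randomized search for a deep node of a tree was studied in [1]. Here, the cells that make the search wide are also the ones that make subsampling succeed.

### 3.2 Upper bound on TOO's sample complexity

**Theorem 1.** *For any partitioning and any $f$ satisfying Assumption 1 with near-optimality dimension $d$, there are a staircase $\ell$ with $d(\ell)\le d$ and a constant $B\ge1$ such that TOO satisfies*

$$\Gamma(a)\le c_\ell(a+B)+B\ln a\qquad\text{for all integers }a\ge2.$$

We prove Theorem 1 in Appendices A and B. The same staircase serves for all accuracies. The next result, proved in Appendix C, shows that its cost cannot be avoided.

**Theorem 2.** *Take the standard partitioning, Bernoulli rewards, any $\rho=2^{-\alpha}\in(0,1)$, and any staircase $\ell$. For every algorithm, even one that knows $\rho$ and $\ell$, there are a function satisfying Assumption 1 with near-optimality dimension at most $d(\ell)$ and a constant $B$ such that*

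$$\Gamma(a+Ba^{2/3})\ge c_\ell(a)-Ba^{2/3}\qquad\text{for all integers }a\ge1.$$

*If $\alpha\le1$, the function is $\alpha$-Hölder on the whole cube.*

Hence, up to errors $o(x)$ in the argument and the value, a curve can be forced on every algorithm by functions of dimension at most $d$ if and only if it lies below some $c_\ell$ with $d(\ell)\le d$. Questions about how often a function can be difficult become questions about integer sequences. We answer three of them in Appendix D. For $0\le d\le D$, let

$$\kappa(d,D)\triangleq\max_{0\le u\le d}(2+u)\Big(1-\frac uD\Big),$$

$$\lambda(d,D)\triangleq2+\sup_{0<y<d/D}\ \frac1{\ln\frac1{1-y}}\int_0^y\Big(Dy-\frac{2z}{1-z}\Big)_+dz,\qquad\lambda(0,D)\triangleq2.$$

**Theorem 3.** *On every $f$ satisfying Assumption 1 with near-optimality dimension at most $d\in[0,D]$, TOO has*

$$e_{\max}\le2+d,\qquad e_{\rm avg}\le\lambda(d,D),\qquad e_{\min}\le\kappa(d,D).$$

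*In the setting of Theorem 2, every algorithm reaches or exceeds each of these bounds on some such function, which is $\alpha$-Hölder if $\alpha\le1$.*

Both $\lambda$ and $\kappa$ are strictly smaller than $2+d$ whenever $d>0$. Moreover, $\kappa=2$ if $D\le2$, and $\kappa\le(D+2)^2/(4D)$ otherwise, whatever $d$ is. The branching of the partitioning, which affects only the constant in the bound for POO, thus enters both new exponents.

## 4 Examples

The table in Section 1 is Theorem 3 with $d=D=p$. We now return to the two difficult functions of [7]. They look the same at all scales, and this makes them easy at *every* budget.

Let $Z_h$ count the cells of depth $h$ whose ancestor $v$ of depth $j$ satisfies $f(x_v)\ge f^\star-\nu\rho^j$ for every $1\le j\le h$. The following is proved at the end of Appendix B.

**Corollary 1.** *Under Assumption 1, if $Z_h$ and $\mathcal N_h(2\nu\rho^h)$ are both $\Theta(\rho^{-dh})$, then TOO has $\tau(\varepsilon)=\widetilde{\mathcal O}\big(\varepsilon^{-\max\{2,\,(2+d)(1-d/D)\}}\big)$.*

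The first function is defined on $[0,1]$. With $r=|x-1/2|$, its gap $f^\star-f(x)$ equals $r^2$ when the fractional part of $\log_2r$ is at most $1/2$, and $\sqrt r$ otherwise. Take $\nu=3$ and $\rho=2^{-1/2}$, so that $D=2$. The gap is at least $r^2$, hence $\mathcal N_h(2\nu\rho^h)=\mathcal O(2^{3h/4})$.

Conversely, for large $h$ let $k=\lceil h/4\rceil$, and consider the cell of depth $k+2$ with left endpoint $1/2+2^{-k}$. The gap is at most $2\rho^h$ on this cell, and at most $\sqrt5\rho^j$ on its ancestor of depth $j$. Hence $Z_h\ge2^{h-k-2}$, and Corollary 1 applies with $d=3/2$.

The second function is $1-|x|-y^2$ on $[-1,1]^2$, rescaled to take values in $[0,1]$. With $\rho=1/2$, we again have $D=2$. There are $\Theta(2^{h/2})$ near-optimal cells of depth $h$. Since the function is Lipschitz, $Z_h$ has the same order when $\nu$ is large enough. Corollary 1 applies with $d=1/2$.

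On both functions, TOO has regret $\widetilde{\mathcal O}(n^{-1/2})$. The bounds based on $d$ alone give $n^{-2/7}$ and $n^{-2/5}$.

## 5 Conclusion

The exponent $2+d$ describes only the worst accuracies of a function. Staircases describe all of them, and they give sharp average and best exponents that are attainable without knowing the smoothness. Our statements are asymptotic, with constants depending on $f$, and the logarithmic overhead of TOO is too large for practical use. We leave open a practical version and the corresponding question for cumulative regret.

## A Proof sketch of Theorem 1

**First step.** The cells that look optimal form a random tree. We bound the cost of a suitably thinned search using only the sizes of the levels of this tree.

**Second step.** The easy depths depend on the noise, which is a problem for a bound in expectation. We find one realization of the tree such that, at every depth, a run has a fair chance of costing no more than it would on that realization.

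**Third step.** We show that TOO contains enough runs with exactly the right parameters.

**Fourth step.** We link each depth to the earlier depth responsible for its cost. An infinite chain of such links defines the staircase.

## B Full proof of Theorem 1

Below, the constants $C_1,C_2,\dots$ depend only on $\nu$, $\rho$, and $K$. Set $\alpha=\log_2(1/\rho)$, $s=\lceil\log_2\max(\nu,1)\rceil$, and $\delta_h=2^{s-\lfloor h\alpha\rfloor}$. Then $\nu\rho^h\le\delta_h\le2^{s+1}\rho^h$.

### B.1 First step

Draw in advance an independent empirical mean $\widehat f(v)$ for every nonroot cell of the infinite tree, using $t_h$ rewards at depth $h$. A run of Search with these tolerances can be simulated by reading this table.

Let $G$ be the event that $|\widehat f(v)-f(x_v)|\le\delta_h$ for every $h\ge1$ and every $v$ of depth $h$. By Hoeffding's inequality,

$$\mathbb P(G)\ge1-\sum_{h\ge1}K^h\cdot\tfrac14(2K)^{-h}=\tfrac34.$$

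Let $T$ be the set of cells $v$ such that $U\ge f^\star$ at $v$ and at all its ancestors. Let $T_h$ be its level $h$. On $G$, the tree $T$ contains every cell containing $x^\star$, and each $v\in T_h$ with $h\ge1$ has $f(x_v)\ge f^\star-3\delta_h$. On $G$, define

$$m_h\triangleq h-\lfloor\log_K|T_h|\rfloor,\qquad\text{so that}\qquad K^{h-m_h}\le|T_h|<K^{h-m_h+1}.$$

Since $1\le|T_{h+1}|\le K|T_h|$, the sequence $m$ is a staircase. Since $|T_h|\le\mathcal N_h(3\delta_h)$, we have $d(m)\le d$.

For any staircase $m$ and any integer $a\ge1$, put

$$\gamma_m(a)\triangleq\max_{0\le h<a}\big[2h+D(\min(h,m_a)-m_h)\big].\tag{1}$$

This quantity is nondecreasing in $a$, and $2(a-1)\le\gamma_m(a)\le(2+D)a$.

**Lemma 1.** *Fix a table in $G$ and take $b=m_a$. With probability at least $1/2$ over the thinning, Search returns a $3\delta_a$-optimal point within $C_1a^2\rho^{-\gamma_m(a)}$ evaluations.*

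*Proof.* Let $S$ be the set of cells reachable from the root through kept children. A cell of depth $h$ belongs to $S$ with probability $K^{-(h-b)_+}$.

A cell $v$ of depth $b$ has at most one descendant of depth $a$ in $S$. The probability $p_v$ that it has one in $S\cap T_a$ is therefore $K^{b-a}$ times its number of descendants in $T_a$. These events are independent for different $v$, and $\sum_vp_v=K^{b-a}|T_a|\ge1$. Thus $S\cap T_a\ne\emptyset$ with probability at least $1-\exp(-1)$.

Suppose that this happens, and fix a path from the root to $S\cap T_a$. Until the search returns, its frontier contains a cell of this path. Every selected cell therefore has $U\ge f^\star$. Its ancestors were selected earlier, so it belongs to $T$. Given enough budget, the search thus returns the representative of a cell of $T_a$, and its number of evaluations is at most

$$X\triangleq\sum_{h<a}Kt_{h+1}|S\cap T_h|.$$

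We have $t_{h+1}=\mathcal O((h+1)\rho^{-2h})$ and $\mathbb E|S\cap T_h|\le K^{1+\min(h,m_a)-m_h}$. Since $K=\rho^{-D}$, this gives $\mathbb EX=\mathcal O(a^2\rho^{-\gamma_m(a)})$. Finally, $X>8\,\mathbb EX$ has probability at most $1/8$, and $1-\exp(-1)-1/8>1/2$. ∎

### B.2 Second step

For each $a$, the random variable $\gamma_m(a)$ takes finitely many values. Let $\xi_a$ be the smallest of them with $\mathbb P(\gamma_m(a)\le\xi_a\mid G)\ge1/(2a^2)$. Then

$$\sum_{a\ge1}\mathbb P(\gamma_m(a)<\xi_a\mid G)\le\sum_{a\ge1}\frac1{2a^2}<1.$$

Hence some table in $G$ has a staircase $m^\circ$ with $\gamma_{m^\circ}(a)\ge\xi_a$ for *all* $a$. We fix this deterministic sequence and write $\gamma=\gamma_{m^\circ}$. Recall that $d(m^\circ)\le d$.

Call a run with target depth $a$ *successful* if it returns a $3\delta_a$-optimal point within $C_1a^2\rho^{-\gamma(a)}$ evaluations. Let $P_{a,b}$ be the probability of success with thinning depth $b$. By Lemma 1,

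$$\sum_{b=0}^aP_{a,b}\ge\frac12\sum_{b=0}^a\mathbb P\big(G,\ \gamma_m(a)\le\xi_a,\ m_a=b\big)\ge\frac3{16a^2}.\tag{2}$$

### B.3 Third step

Choose $q\in\{1,\dots,a\}$ maximizing $\lfloor q\alpha\rfloor/q$, and let $r=\lfloor q\alpha\rfloor$. For $1\le h\le a$, we have $\lfloor h\alpha\rfloor\le hr/q\le h\alpha$, so $\lfloor hr/q\rfloor=\lfloor h\alpha\rfloor$. The parameters $(q,r,s)$ therefore reproduce $\delta_1,\dots,\delta_a$ exactly.

Let $n_a=C_2a^{11}\rho^{-\gamma(a)}$, and note that $\ln n_a=\Theta(a)$. As $n\to\infty$, we have $H/\ln n\to\infty$ and $M\ln(2M)=o(\ln^9n)$, and $n/\ln^9n$ is eventually increasing. So if $C_2$ is large enough, then for all large $a$ and all $n\ge n_a$,

$$\max(a,r,s)\le H,\qquad\Big\lfloor\frac n{2M}\Big\rfloor\ge C_1a^2\rho^{-\gamma(a)}\ln(2M),\qquad\exp(-3H/16)\le\rho^a.$$

TOO thus makes $H^3$ independent runs with these parameters for each $b\le a$, all with enough budget. By (2), the probability that none is successful is at most $\exp(-3H^3/(16a^2))\le\rho^a$.

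The final selection loses at most twice the largest estimation error among the $M$ candidates. By the sub-Gaussian maximal inequality and $\gamma(a)\ge2(a-1)$, the expected loss is at most

$$2\sqrt{\frac{\ln(2M)}{2\lfloor n/(2M)\rfloor}}=\mathcal O(\rho^a).$$

Altogether, $\mathbb E[R_n]\le C_3\rho^a$ for all $n\ge n_a$. For all large $a$, we conclude that

$$\tau(C_3\rho^a)\le\big\lceil C_2a^{11}\rho^{-\gamma(a)}\big\rceil.\tag{3}$$

### B.4 Fourth step

**Lemma 2.** *For every staircase $m$, there is a staircase $\ell\ge m$ such that $\gamma_m(a)\le c_\ell(a)$ for all $a\ge1$.*

*Proof.* Let $\pi(a)<a$ be a maximizer in (1). Then $2(a-1)\le\gamma_m(a)\le(2+D)\pi(a)$, so each integer has finitely many preimages under $\pi$. Viewed as a parent map, $\pi$ turns the nonnegative integers into an infinite, locally finite tree rooted at $0$. By König's lemma, there are $0=a_0<a_1<\cdots$ with $\pi(a_{k+1})=a_k$. Set $\ell_0=0$ and

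$$\ell_j\triangleq\min(j,m_{a_{k+1}})\qquad\text{for }a_k<j\le a_{k+1}.$$

This sequence is nondecreasing, satisfies $m_j\le\ell_j\le j$, and has $\ell_{a_k}=m_{a_k}$. For $a_k<a\le a_{k+1}$,

$$\begin{aligned}\gamma_m(a)\le\gamma_m(a_{k+1})&=2a_k+D\big(\min(a_k,m_{a_{k+1}})-m_{a_k}\big)\\&\le2(a_k+1)+D(\ell_{a_k+1}-\ell_{a_k})\le c_\ell(a).\qquad∎\end{aligned}$$

Apply Lemma 2 to $m^\circ$. The resulting staircase has $d(\ell)\le d(m^\circ)\le d$. Choose an integer $j\ge0$ with $C_3\rho^j\le1$. Using (3) at depth $a+j$ gives $\Gamma(a)\le c_\ell(a+j)+\mathcal O(\ln a)$ for large $a$. Enlarging $B$ covers the remaining values, which proves Theorem 1. ∎

*Proof of Corollary 1.* On $G$, we have $Z_h\le|T_h|\le\mathcal N_h(3\delta_h)$. Hence $m_h^\circ=(1-d/D)h+\mathcal O(1)$. Up to $\mathcal O(1)$, the bracket in (1) is then piecewise linear in $h$. It equals $0$ at $h=0$, equals $(2+d)(1-d/D)a$ at its only kink $h=(1-d/D)a$, and equals $2a$ at $h=a$. We conclude by (3). ∎

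## C Proof of Theorem 2

**Construction.** For $i\ge1$, set $h_i=\min(i^3,\ell_{i^3}+i^2)$ and $\eta_i=\rho^{(i+2)^3}/4$. Then

$$h_{i+1}-h_i\ge2i+1,\qquad\ell_{i^3}\le h_i\le\ell_{i^3}+i^2.\tag{4}$$

The *core* of a cube $Q$ is the concentric cube with half its side. Let

$$\psi_Q(x)=\min\big\{1,\ 4\,\mathrm{dist}_\infty(x,\mathbb R^p\setminus Q)/\mathrm{side}(Q)\big\}.$$

This function vanishes outside $Q$ and equals $1$ on the core.

Fix a cell $Q_1$ of depth $h_1=1$. Draw $Q_{i+1}$ uniformly among the $J_i=K^{h_{i+1}-h_i-1}$ cells of depth $h_{i+1}$ in the core of $Q_i$. These cells shrink to a point $x^\star$. Define

$$g=\tfrac12-\eta_1+\sum_{i\ge1}(\eta_i-\eta_{i+1})\psi_{Q_{i+1}}.$$

Then $1/4\le g\le1/2=g(x^\star)$. The gap $1/2-g$ is at most $\eta_i$ on $Q_{i+1}$ and at least $\eta_i$ outside it.

**Regularity.** If $h_{i+1}\le h<h_{i+2}$, the gap on the optimal cell of depth $h$ is at most $\eta_i\le\rho^h$. If $h<h_2$, it is at most $\eta_1\le\rho^h$. So Assumption 1 holds with $\nu=1$.

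If $\alpha\le1$, the $i$-th term of $g$ has $\alpha$-Hölder constant at most $4\eta_i\rho^{-h_{i+1}}\le\rho^{(i+2)^3-(i+1)^3}$. These constants are summable, so $g$ is $\alpha$-Hölder.

For large $h$, let $i$ be the largest index with $\eta_i>2\rho^h$. Then $0\le h-(i+1)^3=\mathcal O(h^{2/3})$. All cells counted by $\mathcal N_h(2\rho^h)$ lie in $Q_{i+1}$, so there are at most $K^{h-\ell_{(i+1)^3}}$ of them. The near-optimality dimension of $g$ is thus at most $d(\ell)$.

**Cost of one step.** Condition on $Q_1,\dots,Q_i$. Let $\mathbb P_0$ be the law of a run with budget $n$ on the function obtained from $g$ by deleting the terms of index at least $i$. The two functions agree outside $Q_{i+1}$ and differ by at most $\eta_i$ on it. Each evaluation in $Q_{i+1}$ therefore contributes at most $16\eta_i^2/3$ to the Kullback–Leibler divergence. With $N(Q)$ the number of evaluations in $Q$, the chain rule and Pinsker's inequality give

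$$\mathbb P_g\big(x(n)\in Q_{i+1}\big)\le\mathbb P_0\big(x(n)\in Q_{i+1}\big)+\sqrt{3\eta_i^2\,\mathbb E_0N(Q_{i+1})}.$$

The law $\mathbb P_0$ does not depend on $Q_{i+1}$. By Jensen's inequality, the average of the right side over the $J_i$ disjoint choices is at most $1/J_i+\sqrt{3\eta_i^2n/J_i}$. For $n=n_i\triangleq\lfloor J_i\eta_i^{-2}i^{-4}\rfloor$, this is at most $K^{-2i}+2i^{-2}$, which is summable.

Hence $\sum_i\mathbb P_g(x(n_i)\in Q_{i+1})<\infty$ for almost every $g$. Fix such a $g$. For all large $i$, we have $\mathbb E[R_{n_i}]>\eta_i/2$, and so

$$\tau(\eta_i/2)\ge J_i\eta_i^{-2}i^{-4}.$$

**Comparison with $\ell$.** Let $i^3<j\le(i+1)^3$. By (4), $\ell_j-\ell_{j-1}\le h_{i+1}-h_i+i^2$. Also, $\eta_i/2=\rho^{j+\mathcal O(j^{2/3})}$. Thus, for some $B$ and all large $j$,

$$\Gamma(j+Bj^{2/3})\ge2j+D(\ell_j-\ell_{j-1})-Bj^{2/3}.$$

Since $\Gamma\ge0$, enlarging $B$ makes this true for all $j\ge1$. Since $\Gamma$ is nondecreasing, taking the maximum over $j\le a$ finishes the proof. ∎

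## D Proof of Theorem 3

In terms of $\Gamma$, the three exponents are

$$e_{\max}=\limsup_{x\to\infty}\frac{\Gamma(x)}x,\qquad e_{\rm avg}=\limsup_{A\to\infty}\frac1{\ln A}\int_1^A\frac{\Gamma(x)}{x^2}dx,\qquad e_{\min}=\liminf_{x\to\infty}\frac{\Gamma(x)}x.$$

For every $\eta>0$ and all large $x$, Theorem 1 gives $\Gamma(x)\le c_\ell((1+\eta)x)+\eta x$, and Theorem 2 gives $\Gamma((1+\eta)x)\ge c_\ell(x)-\eta x$. Dilating the argument by $1+\eta$ multiplies each exponent by $1+\eta$. It therefore suffices to maximize the three exponents of $c_\ell$ over the staircases with $d(\ell)\le d$.

### D.1 Worst and best accuracies

Let $u=d(\ell)$. Uniformly in $j\le a$, we have $\ell_{j-1}\ge(1-u/D)j-o(a)$ and $\ell_j\le\min(j,\ell_a)$. Therefore

$$c_\ell(a)\le\max_{0\le j\le a}\big[2j+D\min(j,\ell_a)-(D-u)j\big]+o(a).$$

The right side is at most $(2+u)a+o(a)$, which bounds $e_{\max}$.

Now let $a\to\infty$ along a sequence with $\ell_a/a\to1-u/D$. The bracket is piecewise linear, so its maximum is attained at $j\in\{0,\ell_a,a\}$. It follows that $e_{\min}\le\max\{2,(2+u)(1-u/D)\}\le\kappa(d,D)$.

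### D.2 Average accuracy

Define

$$\varphi(w,z)=\Big(Dw+2-\frac2{1-z}\Big)_+,\qquad\Phi(w,y)=\int_0^y\varphi(w,z)\,dz,\qquad L(y)=\ln\frac1{1-y}.$$

For $\theta\in(0,1]$, let $\mu(\theta)=\sup_{0<y<\theta}\Phi(y,y)/L(y)$. Since $\Phi(y,y)\le Dy^2$, the ratio tends to $0$ at both ends of $(0,1)$. So $\mu$ is continuous, tends to $0$ at $0$, and equals the value of the ratio at some $y_0\in(0,\theta]$ with $y_0<1$. For $d>0$, we have $\lambda(d,D)=2+\mu(d/D)$.

**Lemma 3.** *Write $\mu=\mu(\theta)$. There is $\beta\in[0,\mu)$ such that, for all $w,y\in[0,1)$ with $w\le\theta$,*

$$\Phi(w,y)\le(\mu-\beta)L(w)+\beta L(y).$$

*Proof.* Take $\beta=(1-y_0)\varphi(y_0,y_0)$, so that $0\le\beta<Dy_0$. For all $w,y\in[0,1)$,

$$\Phi(w,y)-\beta L(y)\le\Psi(w)\triangleq\int_0^1\Big(Dw+2-\frac{2+\beta}{1-z}\Big)_+dz.$$

Equality holds at $w=y=y_0$, because $(1-z)\varphi(y_0,z)$ is nonincreasing in $z$ and equals $\beta$ at $y_0$. In particular, $(\mu-\beta)L(y_0)=\Psi(y_0)>0$.

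It remains to show that $F\triangleq\Psi-(\mu-\beta)L$ is nonpositive for $w\le\theta$. We have $F(0)=F(y_0)=0$ and $\Psi'(w)=D(Dw-\beta)_+/(Dw+2)$. Hence $F'$ has the sign of the strictly concave quadratic

$$\chi(w)=D(1-w)(Dw-\beta)-(\mu-\beta)(Dw+2),$$

and $\chi(0)<0$.

The function $F_0(w)=\Phi(w,w)-\mu L(w)$ is differentiable, lies below $F$, and meets it at $y_0$. Thus $F'(y_0)=F_0'(y_0)$. Since $y_0$ maximizes $F_0$ over $w\le\theta$, we get $\chi(y_0)\ge0$, with equality if $y_0<\theta$.

On $[0,y_0]$, the function $F$ therefore first decreases and then increases, so it is nonpositive there. If $y_0<\theta$, Rolle's theorem gives a root of $\chi$ in $(0,y_0)$. Then $y_0$ is the larger root, and $F$ decreases beyond it. ∎

If $d<D$, fix $\theta\in(d/D,1]$. If $d=D$, take $\theta=1$. Let $x_1=1$, let $x_2<\dots<x_N$ be the jumps of $c_\ell$ in $(1,A)$, and let $x_{N+1}=A$. Put

$$w_k=\frac{\ell_{x_k}-\ell_{x_k-1}}{x_k},\qquad y_k=1-\frac{x_k}{x_{k+1}}.$$

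On $[x_k,x_{k+1})$, we have $c_\ell=(2+Dw_k)x_k$. The substitution $x=x_k/(1-z)$ gives

$$\int_{x_k}^{x_{k+1}}\frac{c_\ell(x)-2x}{x^2}\,dx\le\Phi(w_k,y_k)\le D.$$

Because $w_k\le1-\ell_{x_k-1}/x_k$ and $d(\ell)\le d$, the number of indices with $w_k>\theta$ is bounded independently of $A$. At most one index has $w_k>0$ and $\ell_{x_k-1}=0$. These exceptional indices contribute $\mathcal O(1)$.

Every other index with $w_k>0$ satisfies $L(w_k)\le\ln(\ell_{x_k}/\ell_{x_k-1})$, since $\ell_{x_k}\le x_k$. As $\ell$ is nondecreasing, these terms sum to at most $\ln A$. Also, $\sum_kL(y_k)=\ln A$. Lemma 3 now yields

$$\int_1^A\frac{c_\ell(x)}{x^2}\,dx\le(2+\mu(\theta))\ln A+\mathcal O(1).$$

Letting $\theta$ decrease to $d/D$ proves $e_{\rm avg}\le\lambda(d,D)$.

### D.3 Sharpness

As in online bidding [6], geometric sequences are extremal. For $y\in(0,1)$, let $a_k=\lfloor(1-y)^{-k}\rfloor$ for $k\ge0$. Let $\ell_0=0$, and for $j\ge1$ let $\ell_j$ be the largest $a_k$ not exceeding $j$. Then $d(\ell)=Dy$, and

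$$c_\ell(x)\ge\max\{2x,\ (2+Dy)a_k\}-\mathcal O(1)\qquad\text{for }a_k\le x<a_{k+1}.$$

Since $a_k/a_{k+1}\to1-y$, the three exponents of $c_\ell$ satisfy

$$e_{\max}\ge2+Dy,\qquad e_{\rm avg}\ge2+\frac{\Phi(y,y)}{L(y)},\qquad e_{\min}\ge\max\{2,\ (2+Dy)(1-y)\}.$$

Choosing the best $y\le d/D$ for each exponent matches the upper bounds, except in two boundary cases. If $d=0$, the staircase $\ell_j=j$ has all three exponents equal to $2$. If $d=D$, the same construction with $a_k=k!$ gives $e_{\max}=2+D$. Theorem 2 turns each of these staircases into the required function. ∎
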